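\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\lF}{\underline{F}}
\newcommand{\uF}{\overline{F}}
\newcommand{\Pbox}{\underline{P}_{\square}}
\newcommand{\Pstr}{\underline{P}_{\boxtimes}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ue}{\mathcal{U}_{\varepsilon}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\title[The product $p$-box on increasing gambles]{How much does the product $p$-box lose on increasing gambles?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The imprecise version of Sklar's theorem represents independent variables by the product of their marginal $p$-boxes. We determine, up to absolute constants, how much this representation can lose against the strong product on lower previsions of increasing gambles. Consider $n\geq2$ marginals whose upper distribution functions are at most $1+\eps$ times the lower ones, with $0<\eps\leq1/2$, and put $\theta=\eps^{1/n}$. In the worst case, the loss amounts to multiplying the upper marginals by $1+\Theta(\frac{\theta}{1-\theta})$. For uniform marginals with imprecise scale, the worst ratio of the two lower previsions of a positive, increasing and homogeneous gamble is $1+\Theta(\log\frac1{1-\theta})$. For these marginals, whenever $\log(1/\eps)=o(n)$, there are increasing events whose lower probability tends to one under the strong product and to zero under the product $p$-box.
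\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the price of summarising independent variables by a multivariate $p$-box. Suppose that the distribution function of each of $X_1,\dots,X_n$ is only known to lie in a $p$-box $(\lF_i,\uF_i)$. The imprecise Sklar's theorem of Montes, Miranda, Pelessoni and Vicig \cite{MMPV}, stated there for $n=2$, builds a joint $p$-box by applying copulas to the lower and to the upper marginals. With the product copula one obtains the \emph{product $p$-box} $(\prod_i\lF_i,\prod_i\uF_i)$.

On finite spaces this is the $p$-box of every factorising lower prevision with the given marginals, including the strong product \cite[Proposition~6]{MMPV}. Hence nothing is lost on lower orthants. On other gambles, the lower prevision generated by the product $p$-box is in general smaller, as observed in \cite[Remark~2]{MMPV}. That paper leaves open both the $n$-variate case and the form of stochastic dominance that is based on expectations. We address the two questions together under independence, by finding how far the agreement on orthants extends to lower previsions of increasing gambles.

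Assume that $\uF_i\leq(1+\eps)\lF_i$, where $0<\eps\leq1/2$ and $n\geq2$. For precise marginals there would be no loss, so one might expect the loss to be small when $\eps$ is small compared with $1/n$. It is governed instead by $\theta=\eps^{1/n}$. In Section~\ref{sec:exact} we look for the least factor by which the upper marginals must be multiplied so that the strong product of the widened $p$-boxes is no more informative, on increasing gambles, than the product of the original $p$-boxes. In the worst case over the marginals, this factor exceeds $1$ by an amount of order $\theta/(1-\theta)$. For two variables the order is $\sqrt\eps$.

In Section~\ref{sec:approx} we show that an excess of order $\log\frac1{1-\theta}$ is enough if a fixed additive error is tolerated on gambles with values in $[0,1]$. For uniform marginals with imprecise scale, this is also the exact order by which the ratio of the two lower previsions can exceed $1$ on positive, increasing and homogeneous gambles, such as lifetimes of monotone systems. All constants are independent of $n$ and $\eps$. The lower bound yields systems whose lower reliability is close to $1$ under the strong product and close to $0$ under the product $p$-box, even when the marginals are known to relative precision $e^{-\sqrt n}$. Some open problems are collected in Section~\ref{sec:concl}.

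\section{Preliminary concepts}

Throughout, $n\geq2$, $0<\eps\leq1/2$, $[n]=\{1,\dots,n\}$ and
\[
 \theta:=\eps^{1/n},\qquad \lambda:=\log\frac1{1-\theta},\qquad \gamma:=\sqrt{1+\eps}.
\]
Note that $\lambda\geq\theta$. Vectors are ordered component-wise, $x\wedge y$ is the component-wise minimum, and `increasing' is meant in the weak sense. Gambles are bounded Borel functions, and probabilities are countably additive. Admitting finitely additive ones, as in \cite{MMPV,Walley}, makes no difference on finite spaces.

\subsection{Product $p$-boxes and independent products}

\begin{definition}
A univariate $p$-box, that is, a pair $\lF\leq\uF$ of distribution functions on $\R$, has \emph{relative width at most $\eps$} when $\uF\leq(1+\eps)\lF$. Given $p$-boxes $(\lF_i,\uF_i)$, $i\in[n]$, a random vector $X$ is \emph{compatible} with their product when
\[
 \prod_i\lF_i(x_i)\leq P(X\leq x)\leq\prod_i\uF_i(x_i)\quad\text{for all }x\in\R^n.
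\]
We denote by $\Pbox(f)$ the infimum of $Ef(X)$ over all compatible $X$. The \emph{strong product} $\Pstr(f)$ is the infimum of $Ef(X)$ over the vectors with independent components whose distribution functions lie in the respective $p$-boxes.
\end{definition}

Clearly $\Pbox\leq\Pstr$. We write $X\succeq Y$ when $Ef(X)\geq Ef(Y)$ for every increasing gamble $f$. This is equivalent to $P(X\in D)\leq P(Y\in D)$ for every Borel \emph{lower set} $D$, meaning a set such that $y\leq x\in D$ implies $y\in D$. Between vectors with independent components, $\succeq$ reduces to stochastic dominance of the marginals \cite{Shaked}.

For $K\geq1$, let $Y^K$ have independent components with distribution functions $\min\{1,K\uF_i\}$. Then
\begin{equation}\label{eq:strong}
 \Pstr(f)=Ef(Y^1)\quad\text{for every increasing gamble }f.
\end{equation}
In the same way, $Ef(Y^K)$ is the value at $f$ of the strong product of the widened $p$-boxes $(\lF_i,\min\{1,K\uF_i\})$.

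\begin{definition}
The \emph{widening factor} $\kappa(n,\eps)$ is the infimum of the numbers $K\geq1$ such that $\Pbox(f)\geq Ef(Y^K)$ for every choice of $n$ marginal $p$-boxes of relative width at most $\eps$ and every increasing gamble $f$.
\end{definition}

\begin{remark}
It is not important that we compare with the strong product. Suppose that the conditional distribution function of each $X_i$ given $X_1,\dots,X_{i-1}$ lies in $(\lF_i,\uF_i)$. Generating $X$ by successive conditional quantiles shows that $X\succeq Y^1$. On finite spaces, every element of the credal set of the independent natural extension \cite{CMZ} has this property. Thus Eq.~\eqref{eq:strong} also holds for that extension, and for every lower prevision between it and the strong product. $\blacklozenge$
\end{remark}

\subsection{The uniform model}

Let $\Omega=(0,1]^n$ and $\Pi(x)=\prod_ix_i$. The symbols $U,U',U^1,\dots$ denote vectors that are uniform on $\Omega$, independent of each other and of $X$. A comparison of marginals gives
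\begin{equation}\label{eq:min}
 (U^1/K_1)\wedge\dots\wedge(U^j/K_j)\succeq U/(K_1+\dots+K_j)\qquad(K_1,\dots,K_j\geq1).
\end{equation}

The \emph{uniform model} has marginals $\lF_i(t)=t$ and $\uF_i(t)=\min\{1,(1+\eps)t\}$ for $t\in[0,1]$. Here $Y^K$ is distributed as $U/(K(1+\eps))$. We denote by $\Ue$ the class of compatible vectors, which take values in $\Omega$ almost surely. If $X\in\Ue$ and $z\in\Omega$ has at most $m$ coordinates different from $1$, then
\begin{equation}\label{eq:orthant}
 0\leq P(X\leq z)-\Pi(z)\leq\big((1+\eps)^m-1\big)\Pi(z)\leq2^m\eps\,\Pi(z).
\end{equation}

\begin{definition}
Let $\mathcal T$ be the class of increasing functions $T:(0,\infty)^n\to(0,\infty)$ such that $T(tx)=tT(x)$ for all $t>0$. They are continuous, and we regard them as gambles on $\Omega$. The \emph{loss ratio} is
\[
 \Lambda(n,\eps):=\sup_{T\in\mathcal T}\frac{\Pstr(T)}{\Pbox(T)}
 =\sup_{T\in\mathcal T,\ X\in\Ue}\frac{ET(U)}{(1+\eps)\,ET(X)},
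\]
where the lower previsions are those of the uniform model.
\end{definition}

Any function built from the coordinates by minima and maxima belongs to $\mathcal T$. We call it a \emph{system lifetime}. By homogeneity $ET(Y^K)=\Pstr(T)/K$, whence
\begin{equation}\label{eq:compare}
 \Lambda(n,\eps)\leq\kappa(n,\eps).
\end{equation}

Positive results only need to be proved in the uniform model:

\begin{lemma}\label{le:reduction}
Let $K\geq1$ and $\tau\geq0$. Assume that $P(X\in D)\leq P(U/K\in D)+\tau$ for all $X\in\Ue$ and all Borel lower sets $D$ of $\Omega$. Then $\Pbox(f)\geq Ef(Y^K)-\tau$ for all marginals of relative width at most $\eps$ and all increasing gambles $f$ with values in $[0,1]$.
\end{lemma}

\begin{proof}
Let $X$ be compatible. We use the distributional transform \cite{Rusch} associated with the lower marginals,
\[
 X_i':=\lF_i(X_i-)+U_i'\,\big(\lF_i(X_i)-\lF_i(X_i-)\big).
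\]
Fix $u\in[0,1]^n$ and put $\phi_i(t)=P\big(\lF_i(t-)+U_i'(\lF_i(t)-\lF_i(t-))\leq u_i\big)$. Then $P(X'\leq u)=E\prod_i\phi_i(X_i)$ and $\int\phi_i\,d\lF_i=u_i$. Each $\phi_i$ is decreasing with values in $[0,1]$, so it is a mixture of indicators of lower sets of $\R$. The bounds that define compatibility and relative width extend to such sets by taking limits. Therefore
\[
 \prod_iu_i\leq P(X'\leq u)\leq\prod_i\int\phi_i\,d\uF_i\leq\prod_i\min\{1,(1+\eps)u_i\},
\]
that is, $X'\in\Ue$.

For $u\in\Omega$ let $q(u)$ have coordinates $\inf\{t:\lF_i(t)\geq u_i\}$, and extend $f$ by monotone limits to coordinates equal to $+\infty$. We have $q(X')\leq X$. Applying the assumption to the sets $\{f\circ q\leq t\}$ and integrating over $t\in[0,1]$, we get
\[
 Ef(X)\geq Ef(q(X'))\geq Ef(q(U/K))-\tau.
\]
The components of $q(U/K)$ are independent with distribution functions $\min\{1,K\lF_i\}$, so $q(U/K)\succeq Y^K$.
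\end{proof}

The next lemma supplies elements of $\Ue$.

\begin{lemma}\label{le:centre}\mbox{}
\begin{itemize}
\item[(a)] If $X^0$ takes values in $\Omega$ and $|P(X^0\leq x)-\Pi(x)|\leq\frac\eps4\Pi(x)$ for all $x\in\Omega$, then $X^0/\gamma\in\Ue$.
\item[(b)] $\Lambda(n,\eps)$ is increasing in $\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $1+\eps/4\leq(1-\eps/4)^{-1}\leq\gamma$, the distribution function $H$ of $X^0$ satisfies $\Pi/\gamma\leq H\leq\gamma\Pi$ on $\Omega$. Given $x\in\Omega$, put $y_i=\min\{1,\gamma x_i\}$ and $z_i=\min\{1,\gamma y_i\}$. We must show that $\Pi(x)\leq H(y)\leq\Pi(z)$. The first inequality is trivial if $y=(1,\dots,1)$; otherwise $y_i=\gamma x_i$ for some $i$, and $H(y)\geq\Pi(y)/\gamma\geq\Pi(x)$. The second is trivial if $z=(1,\dots,1)$; otherwise $\Pi(z)\geq\gamma\Pi(y)\geq H(y)$.

(b) If $\eps'<\eps$ and $X\in\mathcal U_{\eps'}$, then $\frac{1+\eps'}{1+\eps}X$ belongs to $\Ue$, and it gives the same ratio for every $T\in\mathcal T$.
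\end{proof}

\subsection{Grids and resampling}

Let $0<\rho<1$. The \emph{$\rho$-cells} are the sets $Q_z=\prod_i(\rho z_i,z_i]$, where $z$ ranges over the \emph{grid} $\{1,\rho,\rho^2,\dots\}^n$. If $D$ is a lower set of $\Omega$, the union $\widetilde D$ of the $\rho$-cells that meet $D$ is a lower set with $\rho\widetilde D\subseteq D\subseteq\widetilde D$. This gives the following rounding principle.
\begin{itemize}
\item[(R)] If $P(X\in D)\leq P(U/K\in D)+\tau$ for all lower sets that are unions of $\rho$-cells, then the same holds for all Borel lower sets, with $K/\rho$ in place of $K$.
\end{itemize}
When $\rho=1/2$, the cells and their unions are called \emph{dyadic}.

For $0<a<1$ and $x\in\Omega$, let $R_a(x)$ be the random vector whose $i$-th coordinate is $x_i$ if $x_i\leq a$, and $aU_i'$ otherwise. It takes values in $(0,a]^n$ and satisfies $R_a(x)\leq x$.

\section{Stochastic dominance in the product $p$-box}\label{sec:exact}

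The inequality $\Pbox(f)\geq Ef(Y^K)$ for all increasing $f$ says that $X\succeq Y^K$ for every compatible $X$. If dominance is defined by comparing joint distribution functions, as in \cite[Section~4.2]{MMPV}, then $K=1$ suffices. Thus $\kappa(n,\eps)$ is the gap between the marginals that is needed to pass from that order to the one based on expectations.

Later work on the imprecise Sklar's theorem has dealt with coherence and representation \cite{OS1,OS2,OS3} and with shock models \cite{DKOS}. A different outer approximation of independent products, by a $p$-box on a totally preordered space, is studied in \cite{TD}. We know of no earlier estimate of $\kappa$ or $\Lambda$, even for $n=2$. In a fixed dimension, the exponent $1/n$ is familiar from the comparison of discrepancies over boxes and over convex or Jordan sets \cite{NW}. Our first proof uses the same device of counting boundary cells. Here, however, no additive error is allowed, and the constants must not depend on $n$.

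\subsection{Widenings that suffice}

\begin{proposition}\label{pr:small}
If $\theta\leq1/16$, then $X\succeq U/(1+48\theta)$ for every $X\in\Ue$.
\end{proposition}

\begin{proof}
Put $\delta=8\theta\leq1/2$ and $\rho=1-\delta$, so that $\rho^{-2}\leq1+6\delta$. By (R), it is enough to prove $P(X\in D)\leq P(\rho U\in D)$ when the lower set $D$ is a union of $\rho$-cells.

For a function $g$ on the grid, let $\Delta_ig(z)=g(z)-g(z_1,\dots,z_i/\rho,\dots,z_n)$ if $z_i<1$, and $\Delta_ig(z)=g(z)$ if $z_i=1$. Put $\mu=\Delta_1\cdots\Delta_n\ind_D$. Then $|\mu|\leq2^n$, and telescoping gives $\ind_D(x)=\sum_{z\geq x}\mu(z)$ for all $x\in\Omega$. Consequently
\[
 P(X\in D)-P(U\in D)=\sum_z\mu(z)\big(P(X\leq z)-\Pi(z)\big),
\]
with absolute convergence because $\sum_z\Pi(z)<\infty$.

Let $z^+$ have coordinates $\min\{1,z_i/\rho\}$. The term $z=(1,\dots,1)$ vanishes. For any other $z$, $\mu(z)$ is a difference of values of $\ind_D$ at points between $z$ and $z^+$, with coefficients that add up to zero. So it vanishes unless $z$ belongs to $B:=\{z:z\in D,\ z^+\notin D\}$. By Eq.~\eqref{eq:orthant}, the series is at most $4^n\eps\sum_{z\in B}\Pi(z)$.

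The map $z\mapsto z^+$ is at most $2^n$-to-one, and $\Pi(z)\leq\Pi(z^+)=\delta^{-n}P(U\in Q_{z^+})$. For $z\in B$ the cell $Q_{z^+}$ is disjoint from $D$, while $\rho Q_{z^+}\subseteq D$ because $\rho z^+\leq z$. Hence
\[
 P(X\in D)-P(U\in D)\leq(8/\delta)^n\eps\,P(U\notin D,\ \rho U\in D).
\]
As $(8/\delta)^n\eps=1$, the right-hand side equals $P(\rho U\in D)-P(U\in D)$.
\end{proof}

For larger $\theta$, we resample most of the coordinates before counting.

\begin{proposition}\label{pr:large}
$X\succeq\frac{1-\theta}{128}\,U$ for every $X\in\Ue$.
\end{proposition}

\begin{proof}
Let $a$ be the power of $1/2$ with $(1-\theta)/32<a\leq(1-\theta)/16$. By convexity, and since $1+16a\leq2-\theta\leq1/\theta$,
\begin{equation}\label{eq:half}
 \eps\big((1+8a)^n-1\big)\leq\tfrac\eps2\big((1+16a)^n-1\big)\leq\tfrac12.
\end{equation}
For a dyadic cell $Q_z\subseteq(0,a]^n$, conditioning on $X$ gives
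\[
 \frac{P(R_a(X)\in Q_z)}{P(aU\in Q_z)}=E\prod_i\big(1+\psi_i(X_i)\big),\quad
 \psi_i:=\frac{2a}{z_i}\big(\ind_{(0,z_i]}-\ind_{(0,z_i/2]}\big)-\ind_{(0,a]}.
\]
Each $\psi_i$ has integral zero, and the absolute values of the integrals of its three terms add up to $4a$. Expanding and using Eq.~\eqref{eq:orthant}, we obtain $|E\prod_{i\in S}\psi_i(X_i)|\leq\eps(8a)^{|S|}$ for every non-empty $S\subseteq[n]$. By Eq.~\eqref{eq:half}, the quotient above lies in $[\frac12,\frac32]$.

Let $D$ be a dyadic lower set and $q=P(aU\in D)$. Summing over the cells in $D$, and over those in its complement, we find
\[
 P(X\in D)\leq P(R_a(X)\in D)\leq q+\tfrac12\min\{q,1-q\}\leq1-(1-q)^2.
\]
By Eq.~\eqref{eq:min}, $1-(1-q)^2\leq P(aU\wedge aU'\in D)\leq P(aU/2\in D)$. Now (R) yields $X\succeq aU/4$.
\end{proof}

\subsection{Widenings that are necessary}

When $\theta$ is close to $1$, it is enough to delete a corner of the cube.

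\begin{example}\label{ex:corner}
Define $p$ by $(1-p)^n=\eps/5$, and let $X^0$ be $U$ conditioned on $\min_iU_i\leq p$. Its distribution function is $\big(\Pi(x)-\prod_i(x_i-p)_+\big)/(1-\eps/5)$. Since $(x_i-p)_+\leq(1-p)x_i$, it lies between $\Pi$ and $(1+\eps/4)\Pi$, so $X^0/\gamma\in\Ue$ by Lemma~\ref{le:centre}. Hence the gamble $f(x)=(\min_ix_i-p)_+$ has $\Pbox(f)=0$, whereas $Ef(Y^K)>0$ as long as $K(1+\eps)p<1$. From $\eps/5\geq\eps^4$ we get $p\leq1-\theta^4\leq4(1-\theta)$, and therefore
\[
 \kappa(n,\eps)\geq\frac1{(1+\eps)p}\geq\frac1{6(1-\theta)}.\quad\blacklozenge
\]
\end{example}

Smaller values of $\theta$ are harder. We need a distribution that is supported at logarithmic distance of order $\theta$ from most points, but whose orthant probabilities are correct up to a relative error $\theta^n$. We place it near a lattice of rays. As in Frolov's cubature rules \cite{Frolov}, the point is to keep the dual lattice away from the coordinate hyperplanes.

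The lattice is provided by Siegel's mean value theorem \cite{Siegel}. It states that, in a Euclidean space $V$ of dimension at least $2$, there is a probability measure on the lattices of covolume $v$ under which the sum of a non-negative Borel function $\phi$ over the non-zero lattice points has mean $v^{-1}\int_V\phi$.

\begin{proposition}\label{pr:lattice}
There is an absolute constant $c_0>0$ such that $\Lambda(n,\eps)\geq1+c_0\theta$.
\end{proposition}

\begin{proof}
\emph{The lattice.} Let $V=\{v\in\R^n:\sum_iv_i=0\}$ with its Euclidean volume, and let $\operatorname{pr}$ be the orthogonal projection onto $V$. For $y\in\R^n$ write $\bar y=\frac1n\sum_iy_i$ and $N(y)=\max_iy_i-\bar y$, so that $N(y)=N(\operatorname{pr}y)\geq0$. The simplex $\{v\in V:N(v)\leq3\}$ has volume
\[
 \sqrt n\,\frac{(3n)^{n-1}}{(n-1)!}\leq\sqrt n\,(3e)^n.
\]
Let $\Delta$ be six times that volume.

Put $g(t)=|t|^{-1/3}(1+|t|)^{-1}$, with $g(0)=\infty$. Then $g\in L^1(\R)\cap L^2(\R)$, and
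\[
 \int_V\prod_ig(w_i)\,dw=\sqrt n\,g^{*n}(0)\leq\sqrt n\,\|g\|_2^2\,\|g\|_1^{n-2}.
\]
It follows that there is a lattice $\Gamma\subseteq V$ of covolume $\Delta$ whose dual $\Gamma^*\subseteq V$ satisfies
\begin{equation}\label{eq:siegel}
 \sum_{w\in\Gamma^*\setminus\{0\}}\prod_ig(w_i)\leq C_0^n
\end{equation}
for an absolute constant $C_0\geq1$. For $n\geq3$, apply Siegel's theorem with $v=1/\Delta$. For $n=2$ there is only one such lattice, and the sum is finite. In particular, the non-zero vectors of $\Gamma^*$ have no zero coordinate.

\emph{The distribution.} Fix a smooth probability density $\eta$ supported in $[-1,1]$. Its Fourier transform $\hat\eta(t)=\int\eta(x)e^{-2\pi\mathrm itx}dx$ satisfies $|\hat\eta(t)|\leq A(1+|t|)^{-3}$ for some $A\geq1$, so that $|\hat\eta(t)/t|\leq Ag(t)^3$. Let $\xi$ have independent coordinates with density $\eta$, and let $\zeta$ be the density of $\operatorname{pr}\xi$ on $V$. It is smooth and supported in $\{N\leq2\}$. By Poisson summation,
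\[
 \varphi(y):=\Delta\sum_{s\in\Gamma}\zeta(\operatorname{pr}y-s)=\sum_{w\in\Gamma^*}e^{2\pi\mathrm i\langle w,y\rangle}\prod_j\hat\eta(w_j),
\]
where the last series converges absolutely.

Let $\delta=\theta/(3AC_0^3)$. Given a shift $a\in V$, define $y(u)$ by $y_j(u)=\delta^{-1}\log u_j-a_j$. For $x\in\Omega$ and $\alpha\in\{0,1/n\}$,
\[
 \int_{0<u\leq x}\Pi(u)^\alpha\varphi(y(u))\,du
 =\sum_{w\in\Gamma^*}e^{-2\pi\mathrm i\langle w,a\rangle}\prod_j\hat\eta(w_j)\frac{x_j^{1+\alpha+2\pi\mathrm iw_j/\delta}}{1+\alpha+2\pi\mathrm iw_j/\delta}.
\]
The term $w=0$ equals $\int_{0<u\leq x}\Pi(u)^\alpha du$. Relative to it, the other terms have total modulus at most
\[
 \sum_{w\neq0}\prod_j\frac{\delta|\hat\eta(w_j)|}{|w_j|}\leq(A\delta)^n\Big(\sum_{w\neq0}\prod_jg(w_j)\Big)^3\leq(\theta/3)^n\leq\frac\eps9,
\]
by Eq.~\eqref{eq:siegel}. Let $X^0$ have density proportional to $\varphi(y(u))$ on $\Omega$, and let $G=\Pi^{1/n}$. Since $\frac{1+\eps/9}{1-\eps/9}\leq1+\frac\eps4\leq\gamma$, the cases $\alpha=0$ and $\alpha=1/n$, together with Lemma~\ref{le:centre}(a), give
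\begin{equation}\label{eq:G}
 X^0/\gamma\in\Ue\quad\text{and}\quad EG(X^0)\leq\gamma\,EG(U)
\end{equation}
for every shift $a$.

\emph{The gamble.} Put $r(y)=\min\{3,\min_{s\in\Gamma}N(y-s)\}$ and $T(u)=G(u)e^{\delta r(y(u))}$. Writing $y=y(u)$, and using that $a$ and the elements of $\Gamma$ lie in $V$, we have
\[
 \log T(u)=\delta\min\Big\{\bar y+3,\ \min_{s\in\Gamma}\max_j(y_j-s_j)\Big\}.
\]
This shows that $T\in\mathcal T$. Wherever $\varphi>0$ we have $r\leq2$, so Eq.~\eqref{eq:G} gives $ET(X^0)\leq\gamma e^{2\delta}EG(U)$.

Now let $a$ be uniform on a fundamental domain of $\Gamma$. For each fixed $u$, the event $r(y(u))<3$ has probability at most $1/6$ by the choice of $\Delta$. Hence $r(y(u))$ has mean at least $5/2$. By Jensen's inequality and Fubini's theorem, some shift satisfies $ET(U)\geq e^{5\delta/2}EG(U)$. For this shift,
\[
 \Lambda(n,\eps)\geq\frac{ET(U)}{\gamma^2\,ET(X^0/\gamma)}\geq\frac{e^{\delta/2}}{1+\eps}\geq1+c_1\theta-\eps,\qquad c_1:=\frac1{6AC_0^3}.
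\]

Let $\eps_0=c_1^2/4$. If $\eps\leq\eps_0$, then $\eps\leq\sqrt\eps\,\theta\leq c_1\theta/2$, and $\Lambda(n,\eps)\geq1+c_1\theta/2$. If $\eps>\eps_0$, Lemma~\ref{le:centre}(b) gives $\Lambda(n,\eps)\geq1+c_1\sqrt{\eps_0}/2=1+c_1^2/4$. So $c_0=c_1^2/4$ works in both cases.
\end{proof}

Together, these results determine the widening factor.

\begin{theorem}\label{th:exact}
There are absolute constants $c,C>0$ such that, for all $n\geq2$ and $0<\eps\leq1/2$,
\[
 1+c\,\frac{\eps^{1/n}}{1-\eps^{1/n}}\leq\kappa(n,\eps)\leq1+C\,\frac{\eps^{1/n}}{1-\eps^{1/n}}.
\]
\end{theorem}

\begin{proof}
For the upper bound, apply Lemma~\ref{le:reduction} with $\tau=0$, using Proposition~\ref{pr:small} if $\theta\leq1/16$ and Proposition~\ref{pr:large} otherwise. If $\theta\geq11/12$, Example~\ref{ex:corner} gives $\kappa-1\geq1/(12(1-\theta))$. If $\theta<11/12$, Proposition~\ref{pr:lattice} and Eq.~\eqref{eq:compare} give $\kappa-1\geq c_0\theta\geq\frac{c_0}{12}\frac\theta{1-\theta}$.
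\end{proof}

\begin{remark}
The theorem remains true if only variables with finite ranges are allowed, as in \cite[Section~3.3]{MMPV}. Rounding every variable up to a multiple of $1/m$ turns the uniform model into $p$-boxes on a finite set, again of relative width at most $\eps$. It sends $Y^K$ and the compatible vectors to their counterparts. The gambles in our two constructions are continuous, so a strict inequality $Ef(X)<Ef(Y^K)$ persists for large $m$. $\blacklozenge$
\end{remark}

\section{Approximate dominance and homogeneous gambles}\label{sec:approx}

Example~\ref{ex:corner} relies on an event of small probability. We now show that a much smaller widening suffices if a fixed additive error is tolerated.

The closest results come from the theory of thresholds. A random set $Z$ is called \emph{$p$-spread} when $P(S\subseteq Z)\leq p^{|S|}$ for all $S$. For $X\in\Ue$, the set $\{i:X_i\leq p\}$ is $(1+\eps)p$-spread. Frankston, Kahn, Narayanan and Park \cite{FKNP}, building on \cite{ALWZ}, proved that an increasing family of subsets of $[n]$ that carries a $p$-spread set has threshold $O(p\log n)$; see \cite{DG} for non-uniform versions. These results lead to a factor of order $\log n$ whatever the value of $\eps$, and they do not use the lower distribution function. We use it to replace $\log n$ by $\lambda$, and then show that $\lambda$ is the right order.

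\subsection{An upper bound}

Fix $X\in\Ue$. For $x\in\Omega$ and $I\subseteq[n]$, let $x^I$ have coordinates $x_i$ for $i\in I$ and $1$ elsewhere.

\begin{definition}
A dyadic lower set $D$ has \emph{order at most $m$} when every $x\in D$ satisfies $x^I\in D$ for some $I$ with $|I|\leq m$. For $K\geq1$, let $\mathcal E(m,K)$ be the supremum of $P(X\in D)-P(U/K\in D)$ over these sets.
\end{definition}

Every dyadic lower set has order at most $n$. Moreover, $\mathcal E(m,K)$ is increasing in $m$, and $\mathcal E(0,K)=0$. The first lemma halves the order. Its proof is the minimal fragment argument of Park and Pham \cite{PP}, adapted to a product of chains.

\begin{lemma}\label{le:halve}
Let $m\geq1$, $m'=\lfloor m/2\rfloor$, $K\geq1$, and let $L\geq32$ be a power of $2$. Then
\[
 \mathcal E(m,K+L)\leq\mathcal E(m',K)+(16/L)^{m'+1}.
\]
\end{lemma}

\begin{proof}
Let $D$ have order at most $m$. Let $\hat X$ and $W$ be $X$ and $U'/L$ rounded up to the dyadic grid. For every grid point $z\in(0,1/L]^n$,
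\begin{equation}\label{eq:weights}
 P(\hat X_i=z_i\ \forall i\in I)\leq\prod_{i\in I}2z_i=(4/L)^{|I|}\prod_{i\in I}P(W_i=z_i).
\end{equation}
For a grid point $w$, put $D_w=\{x:x^I\wedge w\in D\text{ for some }I\text{ with }|I|\leq m'\}$. This is a dyadic lower set of order at most $m'$, contained in $\{x:x\wedge w\in D\}$. Conditioning on $W$ and using Eq.~\eqref{eq:min},
\[
 P(X\in D_W)\leq\mathcal E(m',K)+P\big((U/K)\wedge W\in D\big)\leq\mathcal E(m',K)+P\big(U/(K+L)\in D\big).
\]

It remains to bound $P(\hat X\in D\setminus D_W)$. For each grid point $z\in D$, fix a set $J(z)$ with $|J(z)|\leq m$ and $z^{J(z)}\in D$. Let $x,w$ be grid points with $x\in D\setminus D_w$. Choose $I$ minimal under inclusion such that $z:=x^I\wedge w\in D$. Then $|I|>m'$. We have $z_i=w_i$ for $i\notin I$, and minimality gives $z_i=x_i$ for $i\in I$. Since $x^{I\cap J(z)}\wedge w\leq z^{J(z)}\in D$, minimality also gives $I\subseteq J(z)$.

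Summing over the grid points $z\in D\cap(0,1/L]^n$ and using Eq.~\eqref{eq:weights}, we obtain
\begin{align*}
 P(\hat X\in D\setminus D_W)
 &\leq\sum_z\ \sum_{I\subseteq J(z),\,|I|>m'}P(\hat X_i=z_i\ \forall i\in I)\,P(W_i=z_i\ \forall i\notin I)\\
 &\leq\sum_zP(W=z)\,2^m(4/L)^{m'+1}\leq(16/L)^{m'+1}.\qedhere
\end{align*}
\end{proof}

Reaching order $0$ in this way takes about $\log_2n$ steps. The second lemma allows us to stop earlier. It uses a one-sided approximation of low degree, an idea that comes from the work of Bazzi \cite{Bazzi} and Razborov \cite{Razborov} on limited independence.

\begin{lemma}\label{le:poly}
Let $1\leq k\leq n$ and $d\geq1$ be integers, $0<\sigma\leq1$, and $B_d=\sum_{j\leq d}\binom nj$. Then
\[
 \mathcal E(k,2)\leq\sigma+\frac1\sigma\binom nk2^{-d}+\frac4\sigma\binom nkB_d\,6^{2d+k}\eps.
\]
\end{lemma}

\begin{proof}
Let $\psi$ be a gamble that is constant on dyadic cells and depends on at most $m$ coordinates. Then
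\begin{equation}\label{eq:junta}
 |E\psi(X)-E\psi(U)|\leq6^m\eps\,E|\psi(U)|.
\end{equation}
Indeed, by inclusion--exclusion and Eq.~\eqref{eq:orthant}, the probabilities that $X$ and $U$ give to a dyadic cell in $m$ coordinates differ by at most $2^m\eps\prod_i(z_i+z_i/2)$. This is $6^m\eps$ times the volume of the cell.

Let $D$ have order at most $k$, and let $g=1-\ind_D$ on $(0,\frac12]^n$. Write $g=\sum_{S\subseteq[n]}g_S$ for its orthogonal decomposition under the law of $U/2$ \cite[Chapter~8]{ODonnell}. Each $g_S$ is bounded and constant on dyadic cells, depends only on the coordinates in $S$, and has mean zero in each of them. Moreover, $\sum_SEg_S(U/2)^2\leq1$. Define
\[
 u(x):=Eg(R_{1/2}(x))=\sum_Su_S(x),
\]
where $u_S(x)=g_S(x)$ if $x_i\leq1/2$ for all $i\in S$, and $u_S(x)=0$ otherwise. Then $0\leq u\leq1$, $u$ vanishes on $D$, and $Eu(U)=P(U/2\notin D)$. The $u_S(U)$ are orthogonal, with $Eu_S(U)^2=2^{-|S|}Eg_S(U/2)^2$. So $h:=\sum_{|S|\leq d}u_S$ satisfies
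\begin{equation}\label{eq:h}
 Eh(U)=Eu(U),\qquad Eh(U)^2\leq Eu(U),\qquad E\big(u(U)-h(U)\big)^2\leq2^{-d}.
\end{equation}

Let $\chi(x)=\sum_{|I|=k}\ind_D(x^I)$. This function vanishes outside $D$ and lies between $1$ and $\binom nk$ on $D$. Put
\[
 \Phi:=2h-h^2-\sigma^{-1}\chi h^2-\sigma.
\]
We have $\Phi\leq1$ everywhere, and $\Phi\leq-(h-\sigma)^2/\sigma\leq0$ on $D$. Thus $P(X\notin D)\geq E\Phi(X)$. Since $u$ vanishes on $D$, we also have $\chi h^2\leq\binom nk(u-h)^2$, and Eq.~\eqref{eq:h} gives
\[
 E\Phi(U)\geq P(U/2\notin D)-\frac1\sigma\binom nk2^{-d}-\sigma.
\]

Finally, $\Phi+\sigma$ is the sum of the functions $2u_S$, $-u_Su_{S'}$ and $-\sigma^{-1}\ind_D(x^I)u_Su_{S'}$, with $|S|,|S'|\leq d$ and $|I|=k$. Each depends on at most $2d+k$ coordinates. By the Cauchy--Schwarz inequality $\sum_{|S|\leq d}\|u_S\|_2\leq B_d^{1/2}$, so their $L^1$ norms on $\Omega$ add up to at most
\[
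 2B_d^{1/2}+B_d+\frac1\sigma\binom nkB_d\leq\frac4\sigma\binom nkB_d.
\]
Eq.~\eqref{eq:junta} now bounds $|E\Phi(X)-E\Phi(U)|$ by the last term in the statement.
\end{proof}

\begin{proposition}\label{pr:approx}
For every $0<\tau<1$ there is a constant $C_\tau$, independent of $n$ and $\eps$, such that $K=1+C_\tau\lambda$ satisfies $P(X\in D)\leq P(U/K\in D)+\tau$ for all $X\in\Ue$ and all Borel lower sets $D$.
\end{proposition}

\begin{proof}
By Proposition~\ref{pr:small} we may assume $\theta>1/16$, and then $\lambda>1/16$. Put $\sigma=\tau/4$ and $s=1-\theta=e^{-\lambda}$, so that $\eps\leq e^{-sn}$. Let $k=\lfloor n(bs)^4\rfloor$, where $b\in(0,\frac12]$ will depend only on $\tau$.

We first choose $b$ so that $\mathcal E(k,2)\leq3\sigma$. This is trivial if $k=0$, so assume $n(bs)^4\geq1$. We use the standard estimate
\[
 \sum_{j\leq tn}\binom nj\leq(e/t)^{tn}\leq e^{2n\sqrt t}\qquad(0<t\leq1).
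\]
It gives $\binom nk\leq e^{2n(bs)^2}$. Hence $d:=\lceil\log_2(\binom nk/\sigma^2)\rceil$ is at most $An(bs)^2$, where $A=4+2\log_2(1/\sigma)$. If $Ab^2\leq1$, the same estimate gives $B_d\leq e^{2\sqrt A\,nbs}$. Since $1\leq k\leq nbs$, it follows that
\[
 \frac4{\sigma^2}\binom nkB_d\,6^{2d+k}\leq e^{A'nbs},
\]
where $A'$ depends only on $\tau$ and not on $b$. Take $b$ with $Ab^2\leq1$ and $A'b\leq1$. Then each of the three terms in Lemma~\ref{le:poly} is at most $\sigma$.

Next, fix a power of two $L\geq32$ with $16/(L-16)\leq\sigma$. Let $m_0=n$ and $m_{j+1}=\lfloor m_j/2\rfloor$, and let $t$ be the first index with $m_t\leq k$. Then $t\leq1+4\log_2(1/(bs))$. The numbers $m_1,\dots,m_t$ are distinct, so Lemma~\ref{le:halve} yields
\[
 \mathcal E(n,2+tL)\leq\mathcal E(k,2)+\sum_{j\geq1}(16/L)^j\leq\tau.
\]
By (R), any $K\geq2(2+tL)$ has the required property. As $\log(1/s)=\lambda>1/16$, we have $2(2+tL)\leq C_\tau\lambda$.
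\end{proof}

\subsection{A system with hidden blocks}

The usual example for the logarithm in \cite{FKNP} divides $[n]$ into blocks and picks one element of each. It is far from compatible with our $p$-box, because two elements of one block are never picked together. We remove this defect by choosing the blocks at random from a list. The list is long enough to make the blocks undetectable by orthant probabilities, and short enough for a union bound.

\begin{proposition}\label{pr:blocks}
Put $r=\max\{\sqrt n,\log(1/\eps)\}$, $s=n/r$ and $\ell=\frac18\log s$. There is an absolute constant $s_0$ such that, whenever $s\geq s_0$, there are a vector $X\in\Ue$ and a system lifetime $T$ with
\[
 P(T(X)>p)\leq p\quad\text{and}\quad P(T(U)\leq\ell p)\leq e^{-r},\qquad\text{where }p=1/\lfloor\sqrt s\rfloor.
\]
\end{proposition}

\begin{proof}
Note that $r\geq\sqrt n\geq s$. Let $b=1/p$, $m=\lfloor np-r\rfloor$ and $a=np-m$. For $s_0$ large,
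\[
 b\geq2,\qquad\ell p\leq\tfrac12,\qquad r\leq a\leq2r,\qquad m\geq r\sqrt s/2.
\]
A \emph{layout} $\omega$ is a family of $m$ disjoint subsets of $[n]$ of size $b$, called blocks. The remaining $n-mb=ab$ indices form the \emph{reserve}.

Define a random set $Z_\omega\subseteq[n]$ as follows. Draw $t$ from the binomial distribution with parameters $n$ and $p$.
\begin{itemize}
\item[(i)] If $m\leq t\leq m+2a$, take one element from each block and $t-m$ distinct elements from the reserve. These $m+1$ choices are uniform and independent.
\item[(ii)] Otherwise, take a uniform subset of $[n]$ of size $t$.
\end{itemize}
By Chebyshev's inequality, case (ii) has probability at most $np/a^2\leq p$.

Let $q_\omega(S)=p^{-|S|}P(S\subseteq Z_\omega)$. Case (ii) contributes at most $1$ to $q_\omega(S)$. In case (i), suppose that $S$ has $j$ elements in the reserve. Given $t$, the probability that $S\subseteq Z_\omega$ is zero if $j>2a$, and otherwise it is at most
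\[
 p^{|S|-j}\Big(\frac{t-m}{ab}\Big)^j\leq2^jp^{|S|}.
\]
Hence $0\leq q_\omega(S)\leq A:=1+4^a$. If the layout is uniformly random, then $Z_\omega$ is uniform given its size. So $q_\omega(S)$ has mean $1$ over the layouts.

Draw $M=\lceil16nA^2/\eps^2\rceil$ independent uniform layouts. For each $S$, Hoeffding's inequality shows that the average of the corresponding values $q_\omega(S)$ differs from $1$ by more than $\eps/4$ with probability at most $2e^{-2n}$. Since $2^{n+1}e^{-2n}<1$, we can fix layouts $\omega_1,\dots,\omega_M$ such that the uniform mixture $Z$ of $Z_{\omega_1},\dots,Z_{\omega_M}$ satisfies
\begin{equation}\label{eq:inclusion}
 \big|P(S\subseteq Z)-p^{|S|}\big|\leq\tfrac\eps4\,p^{|S|}\quad\text{for all }S\subseteq[n].
\end{equation}
Each of $\log n$, $a$ and $\log(1/\eps)$ is at most $2r$, so $\log M\leq C_1r$ for an absolute constant $C_1$.

Given $Z$, let the coordinates of $X^0$ be independent, uniform on $(0,p]$ for $i\in Z$ and uniform on $(p,1]$ for $i\notin Z$. For $x\in\Omega$ we can write $P(X_i^0\leq x_i\mid Z)=\alpha_i+\beta_i\ind_{\{i\in Z\}}$, where $\alpha_i,\beta_i\geq0$ and $\alpha_i+p\beta_i=x_i$. Therefore
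\[
 P(X^0\leq x)=\sum_SP(S\subseteq Z)\prod_{i\in S}\beta_i\prod_{i\notin S}\alpha_i.
\]
By Eq.~\eqref{eq:inclusion}, this differs from $\Pi(x)$ by at most $\frac\eps4\Pi(x)$. Lemma~\ref{le:centre} gives $X:=X^0/\gamma\in\Ue$.

Consider the system lifetime
\[
 T(x):=\min_{j\leq M}\ \max_{B\in\omega_j}\ \min_{i\in B}x_i.
\]
In case (i) the set $Z$ meets every block of one of the layouts, so $T(X)\leq T(X^0)\leq p$. This proves the first inequality. For the second, a given block has $\min_{i\in B}U_i>\ell p$ with probability $(1-\ell p)^b\geq e^{-2\ell}=s^{-1/4}$. The blocks of one layout are disjoint, whence
\[
 P(T(U)\leq\ell p)\leq M(1-s^{-1/4})^m\leq\exp\big(C_1r-rs^{1/4}/2\big)\leq e^{-r}
\]
for $s_0$ large.
\end{proof}

To express this in terms of $\lambda$, put $s'=n/\log(1/\eps)$. Then $e^\lambda=(1-e^{-1/s'})^{-1}\leq1+s'$ and $s'\leq2n$. Since $s=\min\{\sqrt n,s'\}$, we obtain
\begin{equation}\label{eq:s}
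 s\geq\tfrac12e^{\lambda/2}\geq e^{\lambda/3}\quad\text{whenever }\lambda\geq6\log2.
\end{equation}
The following theorem gathers the results of this section.

\begin{theorem}\label{th:approx}
Let $n\geq2$, $0<\eps\leq1/2$ and $\lambda=\log\frac1{1-\eps^{1/n}}$.
\begin{itemize}
\item[(a)] For every $0<\tau<1$ there is $C_\tau$, depending only on $\tau$, such that
\[
 \Pbox(f)\geq Ef(Y^K)-\tau
\]
for $K=1+C_\tau\lambda$, all marginals of relative width at most $\eps$, and all increasing gambles $f$ with values in $[0,1]$.
\item[(b)] For every $0<\tau<1$ there is $\lambda_\tau$, depending only on $\tau$, with the following property. If $\lambda\geq\lambda_\tau$, then in the uniform model there is an event $\{T>p\}$, with $T$ a system lifetime, whose indicator violates the inequality in (a) for all $1\leq K\leq\lambda/36$.
\item[(c)] There are absolute constants $c,C>0$ such that $1+c\lambda\leq\Lambda(n,\eps)\leq1+C\lambda$.
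\end{itemize}
\end{theorem}

\begin{proof}
(a) Combine Proposition~\ref{pr:approx} with Lemma~\ref{le:reduction}.

(b) By Eq.~\eqref{eq:s}, Proposition~\ref{pr:blocks} applies when $\lambda$ is large, and $\ell\geq\lambda/24\geq K(1+\eps)$. Hence
\[
 P(T(Y^K)>p)\geq P(T(U)>\ell p)\geq1-e^{-r},\qquad\Pbox(\{T>p\})\leq p.
\]
As $r\geq s\geq e^{\lambda/3}$, we have $p+e^{-r}<1-\tau$ once $\lambda$ is large enough.

(c) We begin with the upper bound. If $\theta\leq1/16$, then $\Lambda\leq\kappa\leq1+48\lambda$. Otherwise, let $K$ be given by Proposition~\ref{pr:approx} with $\tau=1/4$. Take $T\in\mathcal T$ and $X\in\Ue$, and let $t$ be a median of $T(U)$. Then
\[
 P(T(X)<t/K)\leq P(T(U)<t)+\tfrac14\leq\tfrac34,
\]
so $ET(X)\geq t/(4K)$. On the other hand, Eq.~\eqref{eq:min} gives, for every integer $j\geq1$,
\[
 P(T(U)>jt)=P(T(U/j)>t)\leq P\big(T(U^1\wedge\dots\wedge U^j)>t\big)\leq2^{-j}.
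\]
Thus $ET(U)\leq2t$ and $\Lambda\leq8K$. This is at most $C\lambda$, because $\lambda>1/16$.

For the lower bound, let $\lambda_0\geq288$ be an absolute constant such that Proposition~\ref{pr:blocks} applies whenever $\lambda\geq\lambda_0$. In that case $ET(X)\leq2p$, because $T\leq1$ on $\Omega$, and $ET(U)\geq\ell p/2$. Therefore $\Lambda\geq\ell/6\geq\lambda/144\geq1+\lambda/288$. If $\lambda<\lambda_0$, then $\theta=1-e^{-\lambda}\geq\lambda/(1+\lambda_0)$, and the bound follows from Proposition~\ref{pr:lattice}.
\end{proof}

\begin{corollary}
Consider the uniform model with $n$ variables and $\eps=\eps_n\in(0,\frac12]$.
\begin{itemize}
\item[(a)] The ratio $\Lambda(n,\eps_n)$ is bounded if and only if there is $a>0$ with $\eps_n\leq e^{-an}$ for all $n\geq2$. It tends to $1$ if and only if $\eps_n^{1/n}\to0$.
\item[(b)] If $\log(1/\eps_n)=o(n)$, there are system lifetimes $T_n$ and times $p_n$ such that
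\[
 \Pstr(\{T_n>p_n\})\to1\quad\text{and}\quad\Pbox(\{T_n>p_n\})\to0.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{th:approx}(c). In part (b) we have $\lambda\to\infty$, so we can apply Theorem~\ref{th:approx}(b) with $K=1$ and with $\tau$ tending to $1$ slowly enough.
\end{proof}

\section{Conclusions and open problems}\label{sec:concl}

The product $p$-box records exactly what independence implies about lower orthants, but it can be a poor substitute for the independent model on increasing gambles. For marginals of relative width at most $\eps\leq1/2$, the worst-case loss in lower previsions depends, up to absolute constants, only on $\eps^{1/n}$. The marginals must therefore be known to exponential precision for the widening factor or the loss ratio to stay bounded as $n$ grows. The strong product, in contrast, is evaluated on such gambles by the single expectation in Eq.~\eqref{eq:strong}.

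Several questions remain. Our upper bounds assume a small relative width and concern lower previsions of increasing gambles. We have not treated their upper previsions, nor the model in which the joint survival function is also bounded by products. It would also be useful to know the corresponding orders for copulas other than the product. Finally, the system in Proposition~\ref{pr:blocks} uses more than $4^{\sqrt n}$ layouts, and we do not know the worst loss ratio among systems with a description of polynomial size.

\end{document}
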